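\documentclass[reprint,amsmath,amssymb,aps,prl,letterpaper]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}\,---\,\ignorespaces}

\begin{document}

\title{An Informed Sender Restores High-Rate Reliability\\ under Universal Classical-Quantum Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Watanabe, Hayashi, Matsuura and Cheng showed that classical-quantum codes chosen without knowledge of the channel cannot always attain the channel-aware error exponent. We show that informing the sender alone removes this loss at high rates, and we bound the amount of information required. For any finite input alphabet and output dimension, we construct one decoder and a list of codebooks, both independent of the channel, such that every channel attains its Petz random-coding exponent with some codebook in the list. The receiver is not told which one is used, and the list may grow arbitrarily slowly with the blocklength. Conversely, a bounded list does not suffice in general. At rates strictly between the critical rate and the mutual information, every channel with an output that does not commute with its Augustin center has a one-parameter family of rotations on which the loss with $K$ codebooks lies between two inverse powers of $K$. If the outputs are also pure, the loss is $K^{-2/(2+s)+o(1)}$, where $s\in(0,1)$ is the optimal Gallager parameter. Finally, for a family of qubit channels at low rates, no number of codebooks lets a single decoder exceed the random-coding exponent throughout the family.
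\end{abstract}
\maketitle

\head{Introduction.}
The receiver of a classical memoryless channel has no need for its description at high rates. The maximum mutual information decoder attains the random-coding exponent of every channel, and this exponent is optimal above the critical rate~\cite{Goppa,CK}. A sender who knows the channel, a standard variant of the compound channel model~\cite{Wolfowitz}, uses that knowledge only to select the composition of the codewords.

For classical-quantum channels, the high-rate exponent with full knowledge is given by the Petz R\'enyi divergence~\cite{Dalai,DW,CHT,Renes,LY,CL}, and capacity is attainable by universal codes~\cite{Hayashi,BB}. Watanabe, Hayashi, Matsuura and Cheng~\cite{WHMC} recently found that the two properties cannot always be combined. They gave a family of phase-rotated qubit channels on which no fixed code attains the Petz exponent. They also constructed a universal code whose exponent is given by the smaller, sandwiched divergence, and proved that no unitary-invariant decoder does better at high rates. Related losses occur in composite and covariant hypothesis testing~\cite{MSW,HF,HC}.

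These results suggest that the loss belongs to the decoder. The unknown rotation acts on the output, the best channel-aware codebook is the same for all rotations, and the converse for invariant decoders holds however the codebook is chosen. One would therefore expect the no-go theorem to persist when the sender knows the channel.

In this paper, we determine how far it persists. We give the sender $K$ codebooks of the same composition and let her choose one according to the channel, while the receiver always performs the same measurement. The case $K=1$ is the setting of Ref.~\cite{WHMC}.

We first show that the loss vanishes as soon as $K$ tends to infinity with the blocklength, however slowly. A single decoder then attains the Petz random-coding exponent of all channels simultaneously. Thus the classical universal decoding theorem has a quantum counterpart, in which the sender uses her knowledge for something other than the composition.

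We then show that the no-go theorem extends to every bounded $K$, for rotations of any channel whose outputs do not all commute with its Augustin center. In the high-rate regime the loss on such a family decays polynomially in $K$. For pure outputs, which include the example of Ref.~\cite{WHMC}, we find the exact power, and it depends on the communication rate.

\head{Classical-quantum channel coding}
Fix a finite alphabet $\mX$ and a dimension $d$. A channel $W:x\mapsto\rho_x$ assigns a state on $\mathbb C^d$ to each letter, and the state $\rho_{x^n}=\bigotimes_i\rho_{x_i}$ to each word. Logarithms are natural. Codes of rate $R>0$ have $M_n=\lceil e^{nR}\rceil$ words of a common type $P_n$. In asymptotic statements $P_n\to P$, where $P$ has full support.

Let $D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr\rho^\alpha\sigma^{1-\alpha}$ be the Petz divergence. The Augustin information is
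\begin{equation}
 I_\alpha(P;W)\coloneqq\min_\sigma\sum_xP(x)D_\alpha(\rho_x\|\sigma).
\end{equation}
For $0<\alpha<1$ the minimizing state is unique and is called the \emph{Augustin center}. The random-coding exponent is
\begin{equation}\label{eq:Er}
 \Er(P,R,W)\coloneqq\max_{0\le s\le1}s\left[I_{1/(1+s)}(P;W)-R\right].
\end{equation}
Channel-aware codes attain it~\cite{CL}. We say that $R$ is in the \emph{high-rate regime} if the maximum is attained at some $s\in(0,1)$. This covers the rates strictly between the critical rate and the mutual information. There $\Er$ equals the sphere-packing bound~\cite{DW,CHT} and is the optimal exponent for composition $P$. The universal code of Ref.~\cite{WHMC} attains Eq.~\eqref{eq:Er} with the sandwiched divergence in place of $D_\alpha$.

\head{Coding with an informed sender}
A \emph{$K$-codebook scheme} consists of words $x^n(k,m)$ of type $P_n$, for $1\le k\le K$ and $1\le m\le M_n$, and one POVM $\{\Lambda_m\}_m$. Its error on $W$ is
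\begin{equation}\label{eq:Pe}
 P_e^n(W)\coloneqq\min_k\frac1{M_n}\sum_m\Tr\left[\rho_{x^n(k,m)}(I-\Lambda_m)\right].
\end{equation}
Equivalently, the sender receives $\log K$ nats of information about $W$, chosen in the most useful way, and the receiver receives none. There is no feedback or shared randomness.

\head{A universal decoder attains the Petz exponent}
Our first result holds at every blocklength and uniformly in the channel.

\begin{thm}[Universal decoding with an informed sender]\label{thm:direct}
For every $n$, every $n$-type $P_n$, every $R>0$ and every $0<\delta\le1$, there is a scheme with $K\le(3/\delta)^{|\mX|d^2}$ codebooks such that
\begin{multline}\label{eq:direct}
 P_e^n(W)\le12K^2(n+1)^{2|\mX|}\\
 \times\exp\left(-n\left[\Er(P_n,R,W)-6d\,\delta^{2/3}\right]\right)
\end{multline}
for all channels $W$. Consequently, if $P_n\to P$ and $K_n\to\infty$, there is a sequence of schemes with at most $K_n$ codebooks such that, for all $W$,
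\begin{equation}\label{eq:direct2}
 \liminf_{n\to\infty}-\frac1n\log P_e^n(W)\ge\Er(P,R,W).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:direct}. Taking $\delta=n^{-3/2}$ gives the channel-aware bound up to a polynomial factor. The sphere-packing bound of Ref.~\cite{WHMC} applies to every codebook used with a unitary-invariant decoder. Wherever that bound is below $\Er$, Theorem~\ref{thm:direct} shows that invariance is a strictly stronger restriction on a decoder than independence of the channel.

It is not enough to announce $k$ in a short header and then run a channel-aware decoder. Unless two outputs are orthogonal, a header of $o(n)$ letters is misread with probability $e^{-o(n)}$. We instead attach an independent random codebook to each channel in a finite net and decode all the codebooks together.

The difficulty is that different channels have different exponents and different optimal R\'enyi orders, whereas the measurement of Ref.~\cite{CL} is built for one order. We rescale the output states of each codebook by its target error and test all their eigenvectors in order of decreasing eigenvalue. This ordering is due to Li~\cite{Li}, and Cheng and Liu~\cite{CL2} combined it with sequential measurement~\cite{GLM,Gao} to bound the error by pairwise terms. We use a determinant in place of the pairwise sum, which lets each codebook keep its own order. The merging of codebooks follows Csisz\'ar's classical treatment of several message classes~\cite{Csiszar}.

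\head{A bounded number of codebooks does not suffice}
Fix $W$ and $P$, and let $R$ be in the high-rate regime with maximizer $s\in(0,1)$. Let $\sigma$ be the Augustin center of order $\alpha=1/(1+s)$. Write $\sigma=\sum_j\sigma_j\Pi_j$ with distinct eigenvalues $\sigma_0>\sigma_1>\cdots$, and define the \emph{phase family} of $W$ by
\begin{equation}\label{eq:family}
 H\coloneqq\sum_jj\,\Pi_j,\qquad W_\theta:x\mapsto e^{i\theta H}\rho_xe^{-i\theta H}.
\end{equation}
All its members have the same exponent $\Er=\Er(P,R,W)$. For the qubit channel of Ref.~\cite{WHMC} with uniform $P$, this is the family studied there. The best exponent that $K$ codebooks guarantee at every fixed phase is
\begin{equation}\label{eq:EK}
 E_K\coloneqq\sup\ \inf_{\theta}\ \liminf_{n\to\infty}-\frac1n\log P_e^n(W_\theta),
\end{equation}
where the supremum is over sequences of $K$-codebook schemes with $P_n\to P$. No symmetry is imposed on the decoder.

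\begin{thm}[Polynomial loss]\label{thm:general}
Let $R$ be in the high-rate regime, and suppose that some $\rho_x$ does not commute with $\sigma$. There are constants $c,C,\kappa>0$, depending only on $(W,P,R)$, such that for every $K\ge1$,
\begin{equation}\label{eq:general}
 cK^{-\kappa}\le\Er-E_K\le CK^{-2/(2+s)}.
\end{equation}
\end{thm}

Hence the condition $K_n\to\infty$ in Theorem~\ref{thm:direct} cannot be dropped. The noncommutativity assumption is also needed. If all outputs commute with $\sigma$, then $\sigma$ solves the fixed-point equation of the sandwiched center as well~\cite{MO}, and the code of Ref.~\cite{WHMC} attains $\Er$ with $K=1$.

\begin{thm}[Exact power for pure outputs]\label{thm:pure}
Under the assumptions of Theorem~\ref{thm:general}, suppose that all $\rho_x$ are pure. Then, as $K\to\infty$,
\begin{equation}\label{eq:pure}
 \Er-E_K=K^{-2/(2+s)+o(1)}.
\end{equation}
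Equivalently, the information that the sender needs to come within $\ve$ of $\Er$ on the phase family is $(1+s/2+o(1))\log(1/\ve)$ nats as $\ve\to0$.
\end{thm}

The lower bounds are proved in Appendix~\ref{app:converse}. Their proofs apply even if the receiver is told $k$.

The origin of the power is easiest to see in the upper bound. All rotations of $\rho$ by an angle of order $\delta$ are dominated by $(1+\eta)(\rho+\delta^2I/\eta)$, for any $\eta>0$. Decoding this operator costs $\eta+(\delta^2/\eta)^\alpha$ in the exponent, up to constants. The two terms balance at $\eta=\delta^{2/(2+s)}$, and $K$ codebooks allow $\delta\approx1/K$.

For the lower bounds, the phases served by one codebook form an arbitrary set that may change with $n$. We know only that one such set has measure of order $1/K$, so averaging over the whole circle is not available. From a good code we build a trigonometric polynomial that is exponentially close to one on this set and exponentially small slightly above it in the complex plane. We then find a scale at which the set is thick, and apply the maximum principle at that scale. The idea of making the phase complex comes from the fixed-phase lemma of Ref.~\cite{WHMC}.

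\head{Discussion}
In the high-rate regime, the reliability lost to universality can be recovered entirely on the sender's side. Any unbounded amount of channel knowledge is enough, and in general no bounded amount is. The restriction to high rates matters. In End Matters we show that, for the qubit family at low rates, $\Er$ is the best exponent available to a single decoder, although channel-aware codes exceed it near rate zero.

We have not determined the exact power of $K$ for mixed outputs, or for families with several parameters. In particular, we do not claim that the power $|\mX|d^2$ in Theorem~\ref{thm:direct} is optimal.

\clearpage
\onecolumngrid
\begin{center}{\large\bf End Matters}\end{center}

Here we show that the exponent in Theorem~\ref{thm:direct} cannot be raised to the channel-aware reliability at all rates. We use the family of Ref.~\cite{WHMC}: for $0<p<1/2$, the channel $W_\theta$ maps the letters $\pm$ to the vectors $\sqrt{1-p}\,|0\rangle\pm e^{i\theta}\sqrt p\,|1\rangle$. Let $P$ be uniform and put $q=(1-p)^2+p^2$.

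By Lemma~\ref{lem:center} below, the center of order $\alpha$ is proportional to $\operatorname{diag}((1-p)^{1/\alpha},p^{1/\alpha})$. It does not commute with the outputs, and $H=|1\rangle\langle1|$, so Theorem~\ref{thm:pure} applies to this family in the high-rate regime. The same formula gives $I_{1/2}(P;W_\theta)=-\log q$.

\begin{thm}[Optimality of random coding at low rates]\label{thm:low}
Let $0<R\le-\frac12\log q$. Every sequence of schemes, with any number of codebooks, satisfies
\begin{equation}
 \min_{\theta\in\{0,\pi/2\}}\liminf_{n\to\infty}-\frac1n\log P_e^n(W_\theta)\le-\log q-R\le\Er(P,R,W_0).
\end{equation}
\end{thm}

\begin{proof}
The second inequality is the choice $s=1$ in Eq.~\eqref{eq:Er}. For the first, write $M=M_n$ and let $\ve_n$ be the larger of the two errors. Let $A$ and $B$ be the matrices whose columns $a_m$ and $b_m$ are the output vectors of the codebooks chosen at $\theta=0$ and $\theta=\pi/2$. Since $|1-p\pm ip|^2=q$, every entry of $A^\dagger B$ has modulus $q^{n/2}$, whatever the codebooks are.

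After a Naimark dilation, the $\Lambda_m$ are mutually orthogonal projections. Write $A=A_0+A_1$, where $A_0$ has columns $\Lambda_ma_m$, and decompose $B$ likewise. Then $A_0^\dagger B_0$ is diagonal, the operator norms of $A_0$ and $B_0$ are at most one, and the Hilbert--Schmidt norms of $A_1$ and $B_1$ are at most $\sqrt{M\ve_n}$. Taking the Hilbert--Schmidt norm of the off-diagonal part of $A^\dagger B$ gives
\begin{equation}
 \sqrt{M(M-1)q^n}\le2\sqrt{M\ve_n}+M\ve_n .
\end{equation}
Hence $\ve_n\ge\min\{(M-1)q^n/16,\ q^{n/2}/4\}$. The exponent of the right-hand side is $\max\{-\log q-R,\,-\frac12\log q\}=-\log q-R$.
\end{proof}

Together with Theorem~\ref{thm:direct}, this determines the reliability of the family with an informed sender at these rates. The channel-aware expurgated exponent~\cite{BH} tends to $-\log(1-2p)>-\log q$ as $R\to0$. Near rate zero, therefore, the receiver's ignorance has a cost that the sender cannot remove.

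\clearpage
\appendix
\setcounter{secnumdepth}{2}
\setcounter{thm}{0}
\renewcommand{\thethm}{S.\arabic{thm}}
\begin{center}{\large\bf Appendices}\end{center}

\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\{A>t\}$ for the spectral projection of $A$ onto $(t,\infty)$. Complex powers of a state are taken on its support. The Lebesgue measure of $S\subset\mathbb R$ is $|S|$. From the method of types~\cite{CK} we use that the uniform distribution on the type class of $P_n$ is pointwise at most $(n+1)^{|\mX|}P_n^{\otimes n}$.

The following description of the center is known~\cite{CHT,MO}. We include a short proof.

\begin{lem}[Augustin center]\label{lem:center}
For $0<\alpha<1$, the center is unique, and it is the only state satisfying
\begin{equation}\label{eq:fixed}
 \sigma^\alpha=\sum_xP(x)c_x\rho_x^\alpha,\qquad c_x=\left(\Tr\rho_x^\alpha\sigma^{1-\alpha}\right)^{-1}.
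\end{equation}
Letters of probability zero are omitted.
\end{lem}

\begin{proof}
Minimize $\Tr(\sum_xP(x)c_x\rho_x^\alpha)^{1/\alpha}$ over positive $c_x$ with $\prod_xc_x^{P(x)}=1$. The objective is at least $(P(x)c_x)^{1/\alpha}$ for each $x$, so a minimizer exists. Rescale it so that $\sigma\coloneqq(\sum_xP(x)c_x\rho_x^\alpha)^{1/\alpha}$ has unit trace. By stationarity, $c_x\Tr\rho_x^\alpha\sigma^{1-\alpha}$ does not depend on $x$. Its $P$-average is $\Tr\sigma=1$, so Eq.~\eqref{eq:fixed} holds. For any solution of Eq.~\eqref{eq:fixed} and any state $\tau$, the inequalities of Jensen and H\"older give
\begin{equation}
 \sum_xP(x)\log\left(c_x\Tr\rho_x^\alpha\tau^{1-\alpha}\right)\le\log\Tr\sigma^\alpha\tau^{1-\alpha}\le0,
\end{equation}
and the left-hand side vanishes exactly when $\tau=\sigma$.
\end{proof}

\section{Construction of the universal decoder (Proof of Theorem~\ref{thm:direct})}\label{app:direct}

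We proceed in three steps.
\begin{enumerate}
\item We bound the error of a sequential measurement by a determinant that does not depend on the order of the tests.
\item We average this bound over several random codebooks, each with its own R\'enyi order.
\item We apply the result to operators that dominate all channels near a point of a net.
\end{enumerate}

\subsection{A determinant bound for sequential measurement}

The triangular matrix in the next proof is familiar from the Kaczmarz algorithm~\cite{HS}, and the determinant identity is the one behind the Ostrowski--Taussky inequality~\cite{HJ}.

\begin{lem}\label{lem:det}
Let $v_1,\dots,v_L$ be unit vectors. Put $Q_i=(I-|v_1\rangle\langle v_1|)\cdots(I-|v_i\rangle\langle v_i|)$, $Q_0=I$ and $g_i=Q_{i-1}v_i$. Then $\sum_i|g_i\rangle\langle g_i|\le I$, and for every $j\le L$,
\begin{equation}\label{eq:det}
 \sum_{i\le j}\left(1-|\langle v_i|g_i\rangle|^2\right)\le8\Tr\left[N\log2-\log(I+N)\right],\qquad N=\sum_{i\le j}|v_i\rangle\langle v_i|.
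\end{equation}
\end{lem}

\begin{proof}
The first claim follows by summing $|g_i\rangle\langle g_i|=Q_{i-1}Q_{i-1}^\dagger-Q_iQ_i^\dagger$. Summing $Q_{l-1}-Q_l=|g_l\rangle\langle v_l|$ over $l<i$ and applying the result to $v_i$ gives $v_i=g_i+\sum_{l<i}\langle v_l|v_i\rangle g_l$.

Let $V$ have columns $v_1,\dots,v_j$, and let $T$ be the upper triangular part of $V^\dagger V$, including its unit diagonal. Then $g_1,\dots,g_j$ are the columns of $VT^{-1}$, and $V^\dagger V=T+T^\dagger-I$. Since $\Tr T^{-1}=j$,
\begin{equation}
 \sum_{i\le j}\langle v_i|g_i\rangle=\Tr V^\dagger VT^{-1}=\Tr T^\dagger T^{-1}.
\end{equation}
The Hermitian part of $T$ is $B=(I+V^\dagger V)/2>0$. Write $T=B^{1/2}(I+iZ)B^{1/2}$, where $Z$ is Hermitian with eigenvalues $z_l$. Then $T^\dagger T^{-1}$ is similar to $(I-iZ)(I+iZ)^{-1}$, and $\det T=1$ gives $(\det B)^2\prod_l(1+z_l^2)=1$. Using $1-|w|^2\le2(1-\operatorname{Re}w)$, we bound the left-hand side of Eq.~\eqref{eq:det} by
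\begin{equation}
 2\sum_l\left(1-\frac{1-z_l^2}{1+z_l^2}\right)=4\sum_l\frac{z_l^2}{1+z_l^2}\le4\sum_l\log(1+z_l^2)=-8\log\det B .
\end{equation}
Finally, $\det B=2^{-j}\det(I+N)$ and $j=\Tr N$.
\end{proof}

\subsection{Decoding several random codebooks together}

Let $\phi(t)=t-\log(1+t)$ for $t\ge0$. This function is convex. For $0\le s\le1$ we have $\phi'(t)=t/(1+t)\le t^s$, and hence $\phi(t)\le t^{1+s}/(1+s)$.

\begin{lem}\label{lem:average}
If $N$ is a finite sum of independent random projections, then
\begin{equation}
 \EE\Tr\left[N\log2-\log(I+N)\right]\le(\log2)\Tr\phi(\EE N).
\end{equation}
\end{lem}

\begin{proof}
Denote the projections by $X_l$ and their partial sums by $N_l$. Since $\log(1+t)\ge t\log2$ on $[0,1]$,
\begin{equation}
 \log\frac{\det(I+N_l)}{\det(I+N_{l-1})}=\log\det\left(I+X_l(I+N_{l-1})^{-1}X_l\right)\ge(\log2)\Tr X_l(I+N_{l-1})^{-1}.
\end{equation}
Independence, operator convexity of the inverse and concavity of $\log\det$ give
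\begin{equation}
 \EE\Tr X_l(I+N_{l-1})^{-1}\ge\Tr(\EE X_l)(I+\EE N_{l-1})^{-1}\ge\log\frac{\det(I+\EE N_l)}{\det(I+\EE N_{l-1})}.
\end{equation}
Summing over $l$ yields $\EE\Tr\log(I+N)\ge(\log2)\Tr\log(I+\EE N)$, which is the claim.
\end{proof}

\begin{pro}\label{pro:merge}
Let $A_1,\dots,A_K$ be random nonzero positive semidefinite operators on a finite-dimensional space, each taking finitely many values. For an integer $M\ge1$, put
\begin{equation}
 \ve_k\coloneqq\min_{0\le s\le1}(KM)^s\Tr\left(\EE A_k^{1/(1+s)}\right)^{1+s}.
\end{equation}
There are values $A_{k,1},\dots,A_{k,M}$ of each $A_k$ and a single POVM $\{\Lambda_m\}_{m=1}^M$ such that
\begin{equation}\label{eq:merge}
 \frac1M\sum_m\Tr A_{k,m}(I-\Lambda_m)\le6K\ve_k\qquad\text{for every }k.
\end{equation}
\end{pro}

\begin{proof}
Both sides of Eq.~\eqref{eq:merge} are homogeneous of degree one in $A_k$, so we may rescale each $A_k$ to make $\ve_k=1$. Draw all $A_{k,m}$ independently, with $A_{k,m}$ distributed as $A_k$. Choose an orthonormal eigenbasis of the support of each, and list all these vectors as $v_1,v_2,\dots$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. With $g_i$ as in Lemma~\ref{lem:det}, let $\Lambda_m$ be the sum of $|g_i\rangle\langle g_i|$ over the vectors that come from $A_{1,m},\dots,A_{K,m}$. Add the remainder $I-\sum_i|g_i\rangle\langle g_i|$ to $\Lambda_1$.

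For each $t>0$, the vectors with $\lambda_i>t$ form an initial segment of the list, and their projections sum to $N(t)=\sum_{k,m}\{A_{k,m}>t\}$. This is a sum of independent projections. Put $F_k(t)=\EE\{A_k>t\}$. Lemmas~\ref{lem:det} and~\ref{lem:average} give
\begin{equation}\label{eq:layers}
 \EE\sum_{k,m}\Tr A_{k,m}(I-\Lambda_m)\le\EE\int_0^\infty\sum_{i:\lambda_i>t}\left(1-|\langle v_i|g_i\rangle|^2\right)dt\le8\log2\int_0^\infty\Tr\phi\Big(M\sum_kF_k(t)\Big)dt .
\end{equation}
Let $s_k$ attain the minimum in $\ve_k$. By convexity of $\Tr\phi$,
\begin{equation}
 \Tr\phi\Big(M\sum_kF_k(t)\Big)\le\frac1K\sum_k\Tr\phi\big(KMF_k(t)\big)\le M\sum_k\frac{(KM)^{s_k}}{1+s_k}\Tr F_k(t)^{1+s_k}.
\end{equation}
Fix $k$, and write $s=s_k$, $\alpha=1/(1+s)$ and $B=\EE A_k^\alpha$. We have $F_k(t)\le t^{-\alpha}B$ and $\int_0^\infty t^{\alpha-1}F_k(t)\,dt=B/\alpha$. Since $t\mapsto t^s$ is operator monotone and $-\alpha s=\alpha-1$,
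\begin{equation}
 \int_0^\infty\Tr F_k(t)^{1+s}dt\le\int_0^\infty t^{\alpha-1}\Tr F_k(t)B^s\,dt=(1+s)\Tr B^{1+s}.
\end{equation}
Thus Eq.~\eqref{eq:layers} is at most $(8\log2)M\sum_k\ve_k\le6KM$. Any realization whose total error is at most this value satisfies Eq.~\eqref{eq:merge} for all $k$.
\end{proof}

\subsection{From a finite net to all channels}

Define the distance between two channels as $\max_x\|\sqrt{\rho_x}-\sqrt{\rho'_x}\|$.

\begin{pro}\label{pro:net}
Let $W^{(1)},\dots,W^{(K)}$ be channels, and let $\delta,\eta>0$. There is a $K$-codebook scheme with the following property. For every $W$ within distance $\delta$ of some $W^{(k)}$, and every $s\in(0,1]$ with $\alpha=1/(1+s)$,
\begin{equation}\label{eq:net}
 P_e^n(W)\le12K^2(n+1)^{2|\mX|}\exp\left(-n\left[s\big(I_\alpha(P_n;W)-R\big)-2\eta-4d(\delta^2/\eta)^\alpha\right]\right).
\end{equation}
\end{pro}

\begin{proof}
If $\|\sqrt\rho-\sqrt{\rho'}\|\le\delta$, then $\|\sqrt\rho\,v\|\le\|\sqrt{\rho'}\,v\|+\delta$ for unit vectors $v$. Squaring gives
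\begin{equation}\label{eq:dominate}
 \rho\le(1+\eta)\left(\rho'+\delta^2I/\eta\right).
\end{equation}
Put $\hat\rho_{k,x}=(1+\eta)(\rho^{(k)}_x+\delta^2I/\eta)$. Apply Proposition~\ref{pro:merge} with $M=M_n$ and $A_k=\bigotimes_i\hat\rho_{k,X_i}$, where $X^n$ is uniform on the type class of $P_n$. This defines the scheme without reference to $W$ or $s$.

Now let $W$ be within distance $\delta$ of $W^{(k)}$, and put $\zeta=2\delta^2/\eta$. Using Eq.~\eqref{eq:dominate} in both directions gives $\rho_x\le\hat\rho_{k,x}\le(1+\eta)^2(\rho_x+\zeta I)$. The first inequality implies $P_e^n(W)\le6K\ve_k$.

To bound $\ve_k$, take $\sigma$ and $c_x$ from Lemma~\ref{lem:center} for $(P_n,W,\alpha)$. On the type class, $\prod_ic_{x_i}=e^{n(1-\alpha)I_\alpha(P_n;W)}$. Hence
\begin{equation}
 \EE A_k^\alpha\le(n+1)^{|\mX|}e^{-n(1-\alpha)I_\alpha(P_n;W)}\,Y^{\otimes n},\qquad Y\coloneqq\sum_xP_n(x)c_x\hat\rho_{k,x}^\alpha .
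\end{equation}
Since $\Tr\rho_x^\alpha\ge1$, Eq.~\eqref{eq:fixed} gives $\sum_xP_n(x)c_x\le\Tr\sigma^\alpha\le d^{1-\alpha}$. By operator monotonicity, $\hat\rho_{k,x}^\alpha\le(1+\eta)^{2\alpha}(\rho_x^\alpha+\zeta^\alpha I)$, so $Y\le(1+\eta)^{2\alpha}(\sigma^\alpha+d^{1-\alpha}\zeta^\alpha I)$. The triangle inequality for $\|\cdot\|_{1/\alpha}$ yields
\begin{equation}
 \Tr Y^{1/\alpha}\le(1+\eta)^2(1+d\zeta^\alpha)^{1/\alpha}\le\exp\left(2\eta+4d(\delta^2/\eta)^\alpha\right).
\end{equation}
Eq.~\eqref{eq:net} now follows from $\ve_k\le(KM_n)^s\Tr(\EE A_k^\alpha)^{1/\alpha}$, together with $1/\alpha\le2$ and $(KM_n)^s\le2Ke^{nsR}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Square roots of states lie on the Hilbert--Schmidt unit sphere of a real space of dimension $d^2$. By a volume comparison, a maximal $\delta$-separated set of them has at most $(3/\delta)^{d^2}$ elements. The channels therefore have a $\delta$-net of size $K\le(3/\delta)^{|\mX|d^2}$. Apply Proposition~\ref{pro:net} with $\eta=\delta^{2/3}$. Since $\alpha\ge1/2$, we have $2\eta+4d(\delta^2/\eta)^\alpha\le6d\,\delta^{2/3}$, and optimizing over $s$ proves Eq.~\eqref{eq:direct}.

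For Eq.~\eqref{eq:direct2}, let $\delta_n\to0$ so slowly that the net has at most $\min\{K_n,n\}$ elements for large $n$. Since $P_n\ge(1-o(1))P$ and $D_\alpha\ge0$, we have $\liminf_nI_\alpha(P_n;W)\ge I_\alpha(P;W)$ for each $\alpha$. This proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:general} and~\ref{thm:pure}]
The distance between $W_\theta$ and $W_{\theta'}$ is at most $2d|\theta-\theta'|$. Thus $K$ equally spaced phases form a net of the family with $\delta=2\pi d/K$. For $\eta=\delta^{2/(2+s)}$ we have $(\delta^2/\eta)^\alpha=\eta$, and Proposition~\ref{pro:net} gives $E_K\ge\Er-6d(2\pi d/K)^{2/(2+s)}$.
\end{proof}

\section{Lower bounds on the loss (Proof of Theorems~\ref{thm:general} and~\ref{thm:pure})}\label{app:converse}

Throughout this appendix the assumptions of Theorem~\ref{thm:general} hold, and $s$, $\alpha$, $\sigma$ and $H$ are as in the main text. By Eq.~\eqref{eq:fixed}, the support of $\sigma$ is the span of the supports of the outputs. The rotations preserve this space, so we compress the decoder to it and assume $\sigma>0$.

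We first turn a good scheme into a trigonometric polynomial with two competing properties. We then choose a scale, and show that the properties are incompatible at that scale.

\subsection{Reduction to a trigonometric polynomial}

For $0<\beta<1$, define
\begin{equation}
 Z_x(\beta)=\Tr\rho_x^\beta\sigma^{1-\beta},\qquad\psi(\beta)=\sum_xP(x)\log Z_x(\beta),\qquad
 \mathsf R=\beta\psi'-\psi,\qquad\mathsf E=-\psi-(1-\beta)\psi'.
\end{equation}

\begin{lem}\label{lem:tilt}
There are $a_0,C_0>0$ and a continuous map $a\mapsto\beta(a)$ from $[0,a_0]$ to $(0,1)$ such that
\begin{equation}
 \mathsf R(\beta(a))=R+2a,\qquad\mathsf E(\beta(a))\le\Er-2sa+2C_0a^2 .
\end{equation}
\end{lem}

\begin{proof}
Put $F(u,\tau)=u[\sum_xP(x)D_{1/(1+u)}(\rho_x\|\tau)-R]$, and let $\sigma^{(u)}$ be the center of order $1/(1+u)$. Uniqueness and compactness give $\sigma^{(u)}\to\sigma$ as $u\to s$. Since $s$ is a maximizer in Eq.~\eqref{eq:Er}, we have $F(u,\sigma^{(u)})\le F(s,\sigma)\le F(s,\sigma^{(u)})$. Divide the difference of the outer terms by $u-s$ and let $u\to s$ from either side. This gives $\partial_uF(s,\sigma)=0$. As $F(u,\sigma)=-(1+u)\psi(1/(1+u))-uR$, it follows that $\mathsf R(\alpha)=R$ and $\mathsf E(\alpha)=F(s,\sigma)=\Er$.

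Next, $(\log Z_x)''$ is the variance of $\log(\lambda/\sigma_j)$ under weights proportional to $\lambda^\beta\sigma_j^{1-\beta}\Tr A\Pi_j$, where $A$ runs over the eigenprojections of $\rho_x$ with eigenvalue $\lambda>0$. If this variance vanishes, each $A$ overlaps only one $\Pi_j$, and $\rho_x$ commutes with $\sigma$. Hence $\psi''>0$. Since $\mathsf R'=\beta\psi''$ and $\mathsf E'=-(1-\beta)\psi''$, the quantity $\mathsf E$ is a smooth function of $\mathsf R$ near $R$, with slope $-(1-\alpha)/\alpha=-s$ at $R$.
\end{proof}

The next lemma compares two averages of $H$ that would coincide for commuting states. For $t\in\mathbb R$, define
\begin{equation}\label{eq:xi}
 \tau_{x,t}=\frac{\rho_x^{\beta/2+it}\sigma^{1-\beta}\rho_x^{\beta/2-it}}{Z_x(\beta)},\qquad
 h_\beta=\sum_xP(x)\frac{\Tr\rho_x^\beta H\sigma^{1-\beta}}{Z_x(\beta)},\qquad
 \xi_t=\sum_xP(x)\Tr\tau_{x,t}H-h_\beta .
\end{equation}
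Each $\tau_{x,t}$ is a state.

\begin{lem}\label{lem:drift}
There is $\Delta>0$ such that $\Delta\le\xi_t\le d$ for all $t\in\mathbb R$ and all $\beta=\beta(a)$ with $a\in[0,a_0]$. If the outputs are pure, $\xi_t$ does not depend on $t$.
\end{lem}

\begin{proof}
The upper bound follows from $0\le H\le dI$. For pure outputs, $\tau_{x,t}=\rho_x$.

For the lower bound, fix $x$ and put $Y=\rho_x^{\beta/2+it}$, $w_{jk}=\|\Pi_jY\Pi_k\|_2^2$ and $g_k=\sigma_k^{1-\beta}$. The letter $x$ contributes $P(x)Z_x^{-1}\sum_{j,k}w_{jk}g_k(j-k)$ to $\xi_t$. Let $\Gamma$ be a primitive of the piecewise linear interpolation of $k\mapsto g_k$. Since $g_k$ is strictly decreasing, for $j\ne k$ we have
\begin{equation}
 g_k(j-k)\ge\Gamma(j)-\Gamma(k)+\gamma,\qquad\gamma\coloneqq\tfrac12\min_l(g_l-g_{l+1})>0 .
\end{equation}
The operator $Y$ is normal, so $\sum_kw_{jk}=\sum_kw_{kj}$, and the terms with $\Gamma$ cancel in the sum. Therefore
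\begin{equation}
 \sum_{j,k}w_{jk}g_k(j-k)\ge\gamma\sum_{j\ne k}w_{jk}\ge\gamma\,\|[Y,\sigma]\|_2^2\ge\frac\gamma4\,\|[\rho_x^\beta,\sigma]\|_2^2 ,
\end{equation}
where we used $|\sigma_j-\sigma_k|\le1$, $YY^\dagger=\rho_x^\beta$ and $\|Y\|\le1$. The last expression is independent of $t$, continuous in $\beta$, and positive for every letter whose output does not commute with $\sigma$.
\end{proof}

\begin{pro}\label{pro:reduction}
Suppose that $E_K>\Er-\ve$. For all large $n$ there is a compact set $S\subset[0,2\pi]$ with $|S|\ge1/K$ that has the following property. For each $a\in(0,a_0]$, there is a trigonometric polynomial $G$ of degree at most $dn$ with
\begin{align}
 \tfrac1n\log|1-G(\theta)|&\le-sa+C_0a^2+\ve/2+o(1)&&(\theta\in S),\label{eq:G1}\\
 \tfrac1n\log|G(\theta+iy)|&\le a-\inf_t(\xi_ty)+d^2y^2+o(1)&&(\theta\in\mathbb R,\ |y|\le1).\label{eq:G2}
\end{align}
Here $\xi_t$ is evaluated at $\beta(a)$, and the $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $a$, $\theta$ and $y$.
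\end{pro}

\begin{proof}
\emph{Choice of a codeword.} Put $E=\Er-\ve$, and take a sequence of schemes whose exponent exceeds $E$ at every phase. By dominated convergence, the measure of $\{\theta\in[0,2\pi]:P_e^n(W_\theta)\le e^{-nE}\}$ tends to $2\pi$. For large $n$, one codebook therefore has average error at most $e^{-nE}$ on a set $S_0$ with $|S_0|\ge2/K$.

Let $e_m(\theta)$ be the error of message $m$ in this codebook. By Markov's inequality, each of the conditions
\begin{equation}
 \int_{S_0}e_m(\theta)\,d\theta\le3|S_0|e^{-nE},\qquad\Tr\Lambda_m\sigma^{\otimes n}\le3/M_n
\end{equation}
fails for at most a third of the messages. Fix $m$ satisfying both. Write $\Lambda=\Lambda_m$, and let $\rho=\rho_{x^n}$ be the unrotated output of its codeword. The set $S=\{\theta\in[0,2\pi]:e_m(\theta)\le6e^{-nE}\}$ is compact and has measure at least $|S_0|/2\ge1/K$.

\emph{Choice of two eigenspaces.} Fix $a$, and let $\beta=\beta(a)$. Let $H_n$ be the sum of $H$ over the $n$ systems. Let $A$ run over the eigenprojections of $\rho$ with eigenvalue $\lambda>0$, and let $B$ run over the joint eigenprojections of $\sigma^{\otimes n}$ and $H_n$, with eigenvalues $\omega$ and $h$. There are polynomially many pairs $(A,B)$. The numbers $\lambda^\beta\omega^{1-\beta}\Tr AB/\prod_iZ_{x_i}(\beta)$ form a probability distribution on these pairs, the tilted Nussbaum--Szko{\l}a distribution~\cite{NS}.

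Under this distribution, $\log(\lambda/\omega)$ and $h$ are distributed as sums of $n$ independent bounded variables, with means $n\psi'(\beta)+o(n)$ and $nh_\beta+o(n)$. By Chebyshev's inequality, both lie within $n^{2/3}$ of their means with probability at least $1/2$. Choose the most likely pair in this event and put $N=\Tr AB$. Then $h=nh_\beta+o(n)$ and
\begin{equation}\label{eq:pair}
 \lambda^\beta\omega^{1-\beta}N=e^{n\psi(\beta)+o(n)},\qquad\lambda N=e^{-n\mathsf E(\beta)+o(n)},\qquad\omega N=e^{-n\mathsf R(\beta)+o(n)}.
\end{equation}
The last two relations follow from the first and $\lambda/\omega=e^{n\psi'(\beta)+o(n)}$. All estimates are uniform because $\beta$ ranges over a compact subset of $(0,1)$. Define
\begin{equation}
 G(z)\coloneqq\frac1N\Tr\left[\Lambda\,e^{iz(H_n-h)}AB\right].
\end{equation}
The eigenvalues of $H_n-h$ are integers of modulus at most $dn$, so $G$ is a trigonometric polynomial of degree at most $dn$.

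\emph{Proof of Eq.~\eqref{eq:G1}.} Since $B(H_n-h)=0$, replacing $\Lambda$ by $I$ turns $G$ into the constant one. Also $\|AB\|_2^2=N$ and $A\le\rho/\lambda$. For real $\theta$, the Cauchy--Schwarz inequality gives
\begin{equation}
 |1-G(\theta)|^2\le\frac{\|(I-\Lambda)e^{i\theta H_n}A\|_2^2\,\|AB\|_2^2}{N^2}\le\frac{e_m(\theta)}{\lambda N}.
\end{equation}
On $S$ the right-hand side is at most $e^{n(\mathsf E(\beta)-\Er+\ve)+o(n)}$. Lemma~\ref{lem:tilt} now gives Eq.~\eqref{eq:G1}.

\emph{Proof of Eq.~\eqref{eq:G2}.} We have $\|B\Lambda\|_2^2\le\Tr B\Lambda\le3/(M_n\omega)$, so the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:CS2}
 |G(\theta+iy)|^2\le\frac3{M_n\omega N}\cdot\frac{e^{2yh}\|e^{-yH_n}AB\|_2^2}N .
\end{equation}
The first factor is $e^{2na+o(n)}$. For the second, write
\begin{equation}
 A=\lambda^{-\beta/2}\lim_{T\to\infty}\frac1T\int_0^T\lambda^{-it}\rho^{\beta/2+it}\,dt,\qquad B=\omega^{-(1-\beta)/2}(\sigma^{\otimes n})^{(1-\beta)/2}B .
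\end{equation}
The triangle inequality and $\|B\|=1$ yield
\begin{equation}
 \frac{\|e^{-yH_n}AB\|_2^2}N\le\frac{\prod_iZ_{x_i}(\beta)}{\lambda^\beta\omega^{1-\beta}N}\ \sup_t\prod_i\Tr\tau_{x_i,t}\,e^{-2yH}.
\end{equation}
The fraction on the right is $e^{o(n)}$ by Eq.~\eqref{eq:pair}. By Hoeffding's lemma, $\Tr\tau e^{-2yH}\le\exp(-2y\Tr\tau H+d^2y^2/2)$ for every state $\tau$. Substituting these bounds and $h=nh_\beta+o(n)$ into Eq.~\eqref{eq:CS2} proves Eq.~\eqref{eq:G2}.
\end{proof}

\subsection{Choice of a scale}

The set $S$ need not contain any interval whose length is independent of $n$. It does, however, satisfy a Frostman-type condition on such an interval.

\begin{lem}\label{lem:scale}
Let $S\subset[0,2\pi]$ be compact with $|S|\ge1/K$, and let $0<\nu<1$ and $0<r_0\le1$. There is a closed interval $J$ of length $r$ such that
\begin{equation}\label{eq:scale}
 r_0(8K)^{-1/(1-\nu)}\le r\le r_0,\qquad|S\cap J|\ge\frac r{8K},
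\end{equation}
and the normalized Lebesgue measure $\mu$ on $S\cap J$ satisfies $\mu(J')\le(|J'|/r)^\nu$ for every interval $J'$.
\end{lem}

\begin{proof}
Maximize $|S\cap J|/|J|^\nu$ over closed intervals with $0<|J|\le r_0$. At most $8/r_0$ intervals of length $r_0$ cover $S$, so the supremum is at least $r_0^{1-\nu}/(8K)$. The ratio is continuous in the endpoints and at most $|J|^{1-\nu}$. Hence the supremum is attained, and a maximizer satisfies Eq.~\eqref{eq:scale}. Comparing $J$ with $J\cap J'$ gives the bound on $\mu$.
\end{proof}

In both proofs below, $K$, $\nu$ and $r_0$ are fixed before $n\to\infty$. The length $r$ may depend on $n$, but by Eq.~\eqref{eq:scale} it stays bounded away from zero, and so do the parameters defined from it. Real translations preserve the form of Eqs.~\eqref{eq:G1} and~\eqref{eq:G2}, so we may position $J$ freely. We write $z=\theta+iy$.

We use the maximum principle in the following form~\cite{Ransford}. Let $u$ be subharmonic near a closed disc, and let $F$ be a compact subset of that disc. Suppose that $v$ is continuous on the closed disc and harmonic on the open disc minus $F$. If $u\le v$ on $F$ and on the boundary circle, then $u\le v$ on the whole disc.

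\subsection{General outputs}

For $\nu$ close to one, $\mu$ has nearly the same logarithmic potential as the uniform probability measure $\mu_0$ on $J$.

\begin{lem}\label{lem:potential}
Let $\nu\ge1/2$ in Lemma~\ref{lem:scale}, and put $V(z)=\int\log|z-t|\,d(\mu-\mu_0)(t)$. On the closed disc with diameter $J$, the function $V$ is continuous and $|V|\le\eta_\nu$, where $\eta_\nu$ depends only on $\nu$ and tends to zero as $\nu\to1$.
\end{lem}

\begin{proof}
Both measures have bounded densities, so $V$ is continuous. Their masses agree, so we may rescale to $r=1$. Let $b_\nu=\max_{0\le t\le1}(t^\nu-t)$. For an interval $J'\subset J$, the bound $\mu-\mu_0\le b_\nu$ holds on $J'$ and on each of the at most two components of $J\setminus J'$. Hence $|(\mu-\mu_0)(J')|\le\min\{2b_\nu,|J'|^{1/2}\}$. For $z$ in the disc, we therefore have
\begin{equation}
 |V(z)|=\left|\int_0^1(\mu-\mu_0)\{t:|z-t|<w\}\,\frac{dw}w\right|\le\int_0^1\min\{2b_\nu,\sqrt{2w}\}\,\frac{dw}w\eqqcolon\eta_\nu .
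\end{equation}
Since $b_\nu\to0$, dominated convergence gives $\eta_\nu\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
Put $L=128/(s\Delta)$, and choose $\nu\in[1/2,1)$ with $(2dL+8)\eta_\nu\le s/8$. Associate with a length $r$ the numbers $\ell=r/2$ and $a=\ell/L$. Choose $r_0\le1$ so small that $r\le r_0$ implies $a\le a_0$, $C_0a\le s/8$ and $d^2\ell\le\Delta/2$. None of these choices depends on $K$. We show that $E_K\le\Er-\ve$ for
\begin{equation}
 \ve=\frac{sr_0}{4L}(8K)^{-1/(1-\nu)} .
\end{equation}

Suppose otherwise. Take $S$ from Proposition~\ref{pro:reduction}, then $J=[-\ell,\ell]$ and $\mu$ from Lemma~\ref{lem:scale}, and then $G$ for the value $a=\ell/L$. Eq.~\eqref{eq:scale} gives $\ve\le sa/2$. The function $u=\frac1n\log|1-G|$ is subharmonic. Write $y_-=\max\{-y,0\}$. Eqs.~\eqref{eq:G1} and~\eqref{eq:G2} and Lemma~\ref{lem:drift} give
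\begin{equation}\label{eq:ubounds}
 u\le-sa/2+o(1)\quad\text{on }\supp\mu,\qquad u\le a+2dy_-+o(1)\quad\text{on }|z|\le\ell .
\end{equation}
At the height $y_*=4a/\Delta<\ell$, Eq.~\eqref{eq:G2} gives $|G(iy_*)|\le e^{-na+o(n)}$. Hence $u(iy_*)=o(1)$.

We compare $u$ with
\begin{equation}
 v(z)=-\frac{sa}2+2dy_-+2a\,\frac{\theta^2-y^2+2\ell|y|}{\ell^2}+\frac{a(2dL+8)}\pi\big(V(z)+\eta_\nu\big).
\end{equation}
In the disc $|z|<\ell$, the distributional Laplacian of the second and third terms together is $2d+8/L$ times Lebesgue measure on $J$. That of the last term is $2a(2dL+8)(\mu-\mu_0)$. Since $\mu_0$ has density $1/(2aL)$, the two multiples of Lebesgue measure cancel. Thus $v$ is harmonic in the disc away from $\supp\mu$.

The third term of $v$ is at least $2a|z|^2/\ell^2$ on the disc, and the last term is nonnegative. Therefore $v\ge-sa/2$ on $\supp\mu$, and $v\ge a+2dy_-$ on the boundary circle. By Eq.~\eqref{eq:ubounds} and the maximum principle,
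\begin{equation}
 u(iy_*)\le v(iy_*)+o(1)\le a\left[-\frac s2+\frac{16}{\Delta L}+(2dL+8)\eta_\nu\right]+o(1)\le-\frac{sa}4+o(1).
\end{equation}
This contradicts $u(iy_*)=o(1)$. The lower bound follows with $\kappa=1/(1-\nu)$.
\end{proof}

\subsection{Pure outputs}

For pure outputs, the term $\inf_t(\xi_ty)$ in Eq.~\eqref{eq:G2} equals $\xi y$ for a single number $\xi\ge\Delta$. It is harmonic and can be removed. This lets us work in a disc much larger than $J$ and take $\nu$ close to zero.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pure}]
Fix $\nu\in(0,1)$, and define the constants
\begin{equation}
 C_1=1+d^2+\max_{w\ge0}\left[\log(2+2w)-\Delta w\right],\qquad C_2=\exp\left(1+4/\nu+2C_1\right).
\end{equation}
Associate with a length $r$ the positive number $\tau$ and the number $a$ given by
\begin{equation}\label{eq:param}
 r=C_2\,\tau^{1+s/2},\qquad a=\frac\tau2\log\frac1\tau-C_1\tau .
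\end{equation}
Choose $r_0\le1$, independently of $K$, so small that $r\le r_0$ implies
\begin{equation}\label{eq:small}
 r\le\tau\le\tfrac14,\qquad2\tau/s\le a\le a_0,\qquad C_0a^2\le\tau/2,\qquad a+d^2\tau-\tfrac12\Delta\sqrt\tau\le-\tau .
\end{equation}
We show that $E_K\le\Er-\ve$ for
\begin{equation}\label{eq:epspure}
 \ve=\left(\frac{r_0}{C_2}(8K)^{-1/(1-\nu)}\right)^{2/(2+s)} .
\end{equation}

Suppose otherwise. Take $S$ from Proposition~\ref{pro:reduction}, then $J=[0,r]$ and $\mu$ from Lemma~\ref{lem:scale}, and then $G$ for the value of $a$ in Eq.~\eqref{eq:param}. We have $\ve\le\tau$, so Eq.~\eqref{eq:G1} gives
\begin{equation}\label{eq:b}
 b_n\coloneqq\max_S|1-G|\le e^{-n(sa-\tau)+o(n)}\le e^{-n\tau+o(n)} .
\end{equation}
We will show that $G'$ is too small for $G$ to fall from one to zero along a vertical segment.

\emph{The derivative is small on half of $S\cap J$.} On the real axis, the real and imaginary parts of $G$ are real trigonometric polynomials of degree at most $dn$. Each is constant or takes every value at most $2dn$ times per period. On $S$, each takes values in an interval of length $2b_n$. The change-of-variables formula therefore gives $\int_S|G'|\le8dnb_n$. By Eq.~\eqref{eq:scale} and Markov's inequality, the compact set
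\begin{equation}\label{eq:Sprime}
 S'=\{\theta\in S\cap J:|G'(\theta)|\le128\,dnKb_n/r\}
\end{equation}
has $\mu(S')\ge1/2$. Let $\mu'$ be the normalized restriction of $\mu$ to $S'$, so that $\mu'(J')\le2(|J'|/r)^\nu$ for all intervals $J'$. Its potential $U(z)=\int\log|z-t|\,d\mu'(t)$ is continuous, and is harmonic off $S'$. For $z\in J$,
\begin{equation}\label{eq:Ulower}
 U(z)=\log r-\int_0^r\mu'\{t:|z-t|<w\}\,\frac{dw}w\ge\log r-\frac4\nu .
\end{equation}

\emph{The derivative is small on a vertical segment.} On the disc $|z|\le\sqrt\tau$, consider
\begin{equation}
 u(z)=\frac1n\log|G'(z)|+\xi y,\qquad v(z)=a+d^2\tau+\tau\left(U(z)-\log\frac{\sqrt\tau}2\right).
\end{equation}
The function $u$ is subharmonic. Cauchy's estimate on circles of radius $1/n$ shows that Eq.~\eqref{eq:G2} also holds for $G'$ on this disc, so $u\le a+d^2\tau+o(1)$ there. On the boundary circle, $U\ge\log(\sqrt\tau-r)\ge\log(\sqrt\tau/2)$, and hence $u\le v+o(1)$. On $S'$, Eqs.~\eqref{eq:param} and~\eqref{eq:Ulower} give
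\begin{equation}
 v\ge a+\tau\left(\log C_2-\frac4\nu\right)-\frac{1+s}2\,\tau\log\frac1\tau=-sa+\tau\left(\log C_2-\frac4\nu-(1+s)C_1\right)\ge-sa+\tau .
\end{equation}
By Eqs.~\eqref{eq:b} and~\eqref{eq:Sprime}, $u\le v+o(1)$ holds on $S'$ as well. The maximum principle extends this inequality to the disc.

Fix $\theta_0\in S'$, and let $0\le y\le\sqrt\tau/2$. The point $\theta_0+iy$ lies in the disc, and $U(\theta_0+iy)\le\log(\tau+y)$. With $w=y/\tau$, we obtain
\begin{equation}
 \frac1n\log|G'(\theta_0+iy)|\le\tau\left[-C_1+d^2+\log(2+2w)-\Delta w\right]+o(1)\le-\tau+o(1).
\end{equation}

\emph{Conclusion.} Integrating over $y$ and using Eq.~\eqref{eq:b}, we find $G(\theta_0+i\sqrt\tau/2)\to1$. On the other hand, Eq.~\eqref{eq:G2} and the last condition in Eq.~\eqref{eq:small} give $|G(\theta_0+i\sqrt\tau/2)|\le e^{-n\tau+o(n)}$. This is a contradiction.

By Eq.~\eqref{eq:epspure}, for each $\nu\in(0,1)$ there is $c_\nu>0$ such that
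\begin{equation}
 \Er-E_K\ge c_\nu K^{-\frac2{(2+s)(1-\nu)}}\qquad\text{for all }K\ge1 .
\end{equation}
Since $\nu$ can be arbitrarily small, this bound and the upper bound of Appendix~\ref{app:direct} prove Eq.~\eqref{eq:pure}. The statement about the sender's information follows by inverting Eq.~\eqref{eq:pure}, because $E_K$ is nondecreasing in $K$.
\end{proof}

\end{document}
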